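# Strong Consistency of Directional Nonlinear Principal Components

Claude

*Autonomous unpublished manuscript*

## a sharp mesh condition, without trimming at the center

**Abstract.** The directional nonlinear principal components of Hallin, Nordhausen and Radojicic (2026) maximize expected squared arc lengths along center-outward sign curves. Their empirical principal directions are known to be weakly consistent under two restrictions: a fixed neighborhood of the center is trimmed, and the number $m_R$ of radial evaluation points is negligible compared with the inverse of an unknown uniform estimation error. We remove the first restriction and replace the second by a weaker one that depends on the reference grid alone. For balanced grids it reads $m_R=o(n^{1/d})$, and we show that it cannot be relaxed to $O(n^{1/d})$. Convergence is almost sure and requires no moments. It extends to the lengths of the principal curves, to the principal components themselves, and to Tikhonov-regularized curves.

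## 1. Introduction

Since Pearson (1901) and Hotelling (1933), principal component analysis has ranked directions by an expected squared length. Hallin, Nordhausen and Radojicic (2026), henceforth HNR, carry this principle over from lines to curves. Their curves are the images of the radii of the unit ball under the center-outward quantile function $\mathbf Q_\pm$ of Chernozhukov et al. (2017) and Hallin et al. (2021). In a sample, each curve is replaced by a polygon with $m_R$ vertices. The main result of HNR (their Theorems 4.1–4.3) is the convergence in probability of the resulting principal directions and curves. It has two limitations.

### 1.1 The radial mesh

Length is not continuous under uniform convergence, so the vertices cannot be too numerous. HNR assume that
$$m_Rs_n\to0\quad\text{a.s.},\tag{1.1}$$
where $s_n$ is the uniform error of the interpolated empirical center-outward distribution function. This error is random and unobserved, so (1.1) gives no rule for choosing $m_R$. The choice matters: in the Old Faithful example of HNR it changes the order of the principal directions, and they leave its selection open. No bound on $s_n$, however precise, can give the correct range, because (1.1) always loses a logarithmic factor (Proposition 4.1).

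### 1.2 Trimming at the center

The reference density is unbounded at the origin. For that reason, the theorems of HNR discard all ranks below a fixed level $\varepsilon>0$. Their original definition involves no such trimming, and their implementation starts at the innermost evaluation point. To connect trimmed and untrimmed population directions, their Assumption 4.2 postulates that the ordering of directions does not depend on the trimming levels.

### 1.3 A large-scale regularity approach

We estimate the increments of the error of the empirical quantile function, rather than its size. Under the distributional assumption of HNR, this gives strong consistency for every $\varepsilon\ge0$, with (1.1) replaced by
$$m_R\,\omega_n\to0 .$$
Here $\omega_n$ is the deterministic resolution of the reference grid (Theorem 4.1). Balanced grids have $\omega_n\asymp n^{-1/d}$. If $m_R\asymp n^{1/d}$, however small the constant, the first empirical principal direction can end up in the wrong hemisphere (Theorem 4.2).

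Several earlier ideas are used. Regularity of $\mathbf Q_\pm$ away from the origin is due to Figalli (2018). At the origin we rely on Wang and Li (2026), who prove uniqueness of the median, radial asymptotics, and a Liouville theorem; planar radial asymptotics go back to Daskalopoulos and Savin (2009). These are all population results.

Regularity of random matchings above a random minimal scale was developed by Goldman, Huesmann and Otto (2018, 2021). Jabin and Mellet (2023) obtain Hölder and Sobolev estimates above a discretization scale. Our Lemma A.2 is of the same type and follows the iteration of Caffarelli (1990) and De Philippis and Figalli (2015). The compactness argument of Lemma A.4 is in the spirit of Avellaneda and Lin (1987), and the path counting of Lemma A.3 is in that of greedy lattice animals (Cox et al., 1993). The new step is a bound on the accumulated error along all empirical sign curves at once, down to the median and with no logarithmic loss (Theorem 4.3).

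Sections 2 and 3 define the population and empirical quantities. Section 4 states the results and Section 5 concludes. All proofs are in Appendix A.

## 2. Principal curves: from the median outward

Let $d\ge2$. Write $\mathbb S_d$ for the open unit ball and $\mathcal S_{d-1}$ for the unit sphere. Put $g(y)=c_d|y|^{1-d}$, where $1/c_d$ is the area of $\mathcal S_{d-1}$. The spherical uniform distribution $\mathrm U_d$ has density $g$ on $\mathbb S_d$. Our only distributional hypothesis is Assumption 4.1 of HNR.

**Assumption 2.1.** The observations $X_1,X_2,\dots$ are i.i.d., and their distribution $\mathrm P$ has a strictly positive density $f\in C^{0,\alpha}_{\rm loc}(\mathbb R^d)$, for some $\alpha\in(0,1)$.

Let $\mathbf Q_\pm=\nabla\psi$, with $\psi$ convex, push $\mathrm U_d$ forward to $\mathrm P$ (McCann, 1995). It is a homeomorphism from $\mathbb S_d$ onto $\mathbb R^d$ (see Section A.1), with inverse $\mathbf F_\pm$. The sign curves are $\gamma_u(r)=\mathbf Q_\pm(ru)$, $u\in\mathcal S_{d-1}$. Known regularity results imply that they are rectifiable up to the median.

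**Proposition 2.1.** *Under Assumption 2.1, for each $\delta\in(0,1)$ there is $\lambda\ge1$ such that, for $0<|y|\le1-\delta$,*
$$\lambda^{-1}|y|^{1/d-1}I\le\nabla^2\psi(y)\le\lambda|y|^{1/d-1}I.\tag{2.1}$$
*In particular, $u\mapsto\gamma_u'$ is continuous from $\mathcal S_{d-1}$ to $L^1(0,1-\delta)$.*

Fix trimming levels $0\le\varepsilon<1-\delta<1$; the value $\varepsilon=0$ is allowed. The criterion
$$M(u)=\int_\varepsilon^{1-\delta}\Big(\int_\varepsilon^r|\gamma_u'(t)|\,dt\Big)^2dr$$
is finite and continuous. Once $u_1,\dots,u_k$ have been selected, the feasible directions are
$$\mathcal F(u_1,\dots,u_k)=\{v\in\mathcal S_{d-1}:\langle v,u_i\rangle\in\{0,-1\}\text{ for all }i\le k\}.$$
Call $(U_1,\dots,U_{2d})$ a *principal frame* if each $U_k$ maximizes $M$ over $\mathcal F(U_1,\dots,U_{k-1})$. The $k$th principal curve is $\gamma_{U_k}$. The $k$th principal component of $X$ is $\Pi(U_k,\mathbf F_\pm(X))$, where
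$$\Pi(u,rv)=\int_0^r\Big\langle\frac{\gamma_u'(t)}{|\gamma_u'(t)|},\gamma_v'(t)\Big\rangle^+dt,\qquad u,v\in\mathcal S_{d-1}.\tag{2.2}$$

## 3. Empirical principal directions, curves, and components

### 3.1 Grids and empirical quantile functions

A *grid* is a deterministic family of $n$ points of $\mathbb S_d$, with empirical measure $\mathrm G_n$. Its *resolution* $\omega_n=W_\infty(\mathrm G_n,\mathrm U_d)$ is the least $\omega$ such that some coupling of $\mathrm G_n$ and $\mathrm U_d$ moves no point farther than $\omega$. The closed balls of radius $\omega_n$ about the gridpoints cover $\mathbb S_d$, so
$$\omega_n\ge n^{-1/d}.\tag{3.1}$$

HNR use *product grids*. These consist of $n_S$ directions, the $n_R$ radii $j/(n_R+1)$, and $n_0\le\min(n_R,n_S)$ copies of the origin. Let $\omega^S$ be the $W_\infty$ distance between the empirical measure of the directions and the uniform distribution on $\mathcal S_{d-1}$. Coupling radii and directions separately gives
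$$\omega_n\le2/n_R+\omega^S.$$
Call product grids *balanced* if $n_R\asymp n^{1/d}$ and $\omega_n=O(n^{-1/d})$. Such grids exist: take one direction in each cell of an equal-area partition of the sphere with diameters $O(n_S^{-1/(d-1)})$ (Gigante and Leopardi, 2017).

Let $Z_i$ be the gridpoint matched to $X_i$ by the optimal quadratic assignment. Let $\psi_n:\mathbb R^d\to(-\infty,\infty]$ be any closed convex function with $X_i\in\partial\psi_n(Z_i)$ for all $i$. Let $\overline{\mathbf Q}_n$ be any selection of $\partial\psi_n$ with $\overline{\mathbf Q}_n(Z_i)=X_i$ at non-repeated gridpoints. The interpolation used by HNR is of this form, since it inverts the gradient of a convex function.

### 3.2 Polygonal and regularized curves

Put $r_j=j/(m_R+1)$, and choose indices $1\le j_0<j_1\le m_R$ with $r_{j_0}\to\varepsilon$ and $r_{j_1}\to1-\delta$. The choice $j_0=1$, implemented by HNR, corresponds to $\varepsilon=0$. Given $\kappa_n\ge0$, let $z_{j_0}(u),\dots,z_{j_1}(u)$ minimize
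$$\sum_{j=j_0}^{j_1}|z_j-\overline{\mathbf Q}_n(r_ju)|^2+\kappa_n\sum_{j=j_0+1}^{j_1}|z_j-z_{j-1}|^2 .$$
All tuning parameters are deterministic. Let $\gamma_{n,u}$ be the piecewise linear curve with $\gamma_{n,u}(r_j)=z_j(u)$, constant on $[0,r_{j_0}]$ and on $[r_{j_1},1]$. The empirical criterion is
$$M_n(u)=\frac1{m_R+1}\sum_{j=j_0}^{j_1}\Big(\sum_{l=j_0+1}^{j}|z_l(u)-z_{l-1}(u)|\Big)^2 .$$
For $\kappa_n=0$, this is the criterion in the consistency theorems of HNR. For $\kappa_n>0$, it is the Tikhonov regularization of their Appendix B, except that we smooth only the retained vertices.

The empirical direction $U_k^{(n)}$ maximizes $M_n$ over a finite set of candidates in $\mathcal F(U_1^{(n)},\dots,U_{k-1}^{(n)})$. As in HNR, the candidates become dense: their Hausdorff distance to that feasible set tends to zero. Finally, define $\Pi_n$ by (2.2) with $\gamma_{n,u}$ and $\gamma_{n,v}$ in place of $\gamma_u$ and $\gamma_v$, and with $0/0=0$.

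## 4. Large-sample asymptotics

The mesh and the regularization act through a single quantity, the *effective mesh*
$$h_n=\sqrt{1+\kappa_n}\,/\,m_R .$$

**Assumption 4.1.** $h_n\to0$ and $\omega_n/h_n\to0$.

Without regularization, this says that $m_R\to\infty$ and $m_R\omega_n\to0$. It involves neither $\mathrm P$ nor the sample.

**Theorem 4.1.** *Let Assumptions 2.1 and 4.1 hold, and let $0\le\varepsilon<1-\delta<1$. The following statements hold with probability one.*

*(i) $\sup_u\|\gamma_{n,u}-\gamma_u\|_{W^{1,1}(\varepsilon,1-\delta)}\to0$ and $\sup_u|M_n(u)-M(u)|\to0$.*

*(ii) Every limit point of $(U_1^{(n)},\dots,U_{2d}^{(n)})$ is a principal frame. In particular, if the first $k$ population maximizers are unique, then $U_k^{(n)}\to U_k$.*

*(iii) In that case, $\overline{\mathbf Q}_n(rU_k^{(n)})\to\gamma_{U_k}(r)$ uniformly on compact subsets of $[0,1)$, and $\gamma_{n,U_k^{(n)}}\to\gamma_{U_k}$ in $W^{1,1}(\varepsilon,1-\delta)$. If $\varepsilon=0$, then also*
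$$\max_{i:\,|Z_i|\le1-\delta}\big|\Pi_n(U_k^{(n)},Z_i)-\Pi(U_k,\mathbf F_\pm(X_i))\big|\to0 .$$

The same proof applies if the tuning parameters vary with $k$. The next proposition shows that Theorem 4.1 contains the consistency theorems of HNR, and that its mesh condition is strictly weaker.

**Proposition 4.1.** *Under Assumption 2.1, if $m_R\to\infty$ and $m_Rs_n\to0$ in probability, then $m_R\omega_n\to0$ and $m_R=o\big((n/\log n)^{1/d}\big)$.*

The second theorem shows that the mesh condition is sharp.

**Theorem 4.2.** *Consider balanced product grids. Suppose that $m_R+1$ divides $n_R+1$ (for instance, $m_R=n_R$) and that the candidates for $U_1^{(n)}$ include the grid directions. Suppose that $n^{1/d}h_n$ is bounded along a subsequence.*

*Then there is a distribution with a positive $C^\infty$ density, Gaussian outside a compact set, for which $M$ has a unique maximizer $U_1$ and, almost surely,*
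$$\langle U_1^{(n)},U_1\rangle<0\quad\text{for all large $n$ in the subsequence.}$$

For these designs, given $h_n\to0$, consistency for every $\mathrm P$ satisfying Assumption 2.1 therefore holds **if and only if** $n^{1/d}h_n\to\infty$. HNR suggest letting the regularization parameter decrease with $n$. For a balanced grid with $m_R=n_R$, Theorem 4.2 shows that it must instead tend to infinity. By Theorem 4.1, any $\kappa_n\to\infty$ with $\kappa_n=o(n_R^2)$ works.

Both theorems rest on a third. Put $D_n=\overline{\mathbf Q}_n-\mathbf Q_\pm$ and
$$V_n(u,h)=\sum_{1\le j\le(1-\delta)/h}\ \sup_{t,t'\in[(j-1)h,\,jh]}|D_n(tu)-D_n(t'u)| .$$

**Theorem 4.3.** *Let Assumption 2.1 hold and let $\omega_n\to0$. Let $\Theta\subset\mathcal S_{d-1}$ be closed and nonempty. Let $\lambda$ be such that (2.1) holds at all points $ru$ with $0<r\le1-\delta$ and $u\in\Theta$. For each $\eta>0$ there is $C_\eta$, depending only on $(d,\alpha,\lambda,\eta)$, such that almost surely, for all large $n$,*
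$$\sup_{u\in\Theta}V_n(u,h)\le\eta+C_\eta\,\frac{\omega_n}{h}\qquad\text{for all }h>0 .$$

## 5. Conclusion and outlook

Directional nonlinear principal components can be estimated consistently without trimming the center, provided that the effective mesh is large compared with the grid resolution. For balanced grids, the threshold is $n^{-1/d}$.

Three questions remain. As in HNR, the upper trimming level $\delta$ is fixed, and letting it vanish should require tail conditions. We obtain no rate of convergence for the directions. Finally, necessity is proved only for the designs of Theorem 4.2.

## Appendix A. Proofs

Write $B(z,r)$ for a closed ball and $B_r=B(0,r)$. For a set $E$, let $|E|$ be its Lebesgue measure and $E^s$ its closed $s$-neighborhood. Put $q=1+1/d$. Standard facts on the Monge–Ampère equation (the Dirichlet problem, the comparison principle, and the estimates of Alexandrov, Pogorelov and Caffarelli) can be found in Figalli (2017). We also use the following consequence of Rockafellar (1970, Theorem 24.5).

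**(C)** If convex functions converge locally uniformly on an open convex set to a $C^1$ function, then their subgradients converge to its gradient, uniformly on compact subsets.

### A.1 Proof of Proposition 2.1

Under Assumption 2.1, Theorem 1.1 of Figalli (2018) states that $\mathbf Q_\pm$ is a $C^{1,\alpha}_{\rm loc}$ diffeomorphism on $\mathbb S_d\setminus\{0\}$, where
$$\det\nabla^2\psi=g/(f\circ\mathbf Q_\pm).\tag{A.1}$$
From Wang and Li (2026, Theorems 1.1–1.3 and formula (1.8)) we take three facts.

* **(W1)** $\mathbf Q_\pm$ is a homeomorphism from $\mathbb S_d$ onto $\mathbb R^d$. Write $x_*=\mathbf Q_\pm(0)$.
* **(W2)** As $\rho\downarrow0$, the functions $\psi^\rho(y)=\rho^{-q}\{\psi(\rho y)-\psi(0)-\rho\langle x_*,y\rangle\}$ converge locally uniformly to $\psi_*(y)=(f(x_*)|B_1|)^{-1/d}|y|^q/q$.
* **(W3)** Let $v$ be finite and convex on $\mathbb R^d$, with $v(y)=O(|y|^q)$ at infinity. If $f(x_*)|\partial v(E)|=\int_Eg$ for all Borel sets $E$, then $v-\psi_*$ is affine.

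By (A.1),
$$\det\nabla^2\psi^\rho(y)=g(y)\big/f\big(x_*+\rho^{1/d}\nabla\psi^\rho(y)\big).$$
Consider the sections of $\psi^\rho$ of a small fixed height, based at points of $\mathcal S_{d-1}$. By (W2), (C) and the strict convexity of $\psi_*$, for small $\rho$ they lie in $\{1/2\le|y|\le2\}$ and contain a ball of fixed radius about their base point. On them, the right-hand side lies between two positive constants.

Caffarelli's (1991) interior $C^{1,\beta}$ estimate makes that right-hand side Hölder continuous on smaller sections, uniformly in $\rho$. His interior Schauder estimate (Caffarelli, 1990) then bounds $\nabla^2\psi^\rho$ in a Hölder norm on a fixed neighborhood of $\mathcal S_{d-1}$. The lower bound on the determinant gives a lower bound on the eigenvalues.

Since $\nabla^2\psi^\rho(y)=\rho^{1-1/d}\nabla^2\psi(\rho y)$, this proves (2.1) near the origin. Elsewhere it follows from Figalli's theorem by compactness. The same argument gives
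$$\lim_{b\downarrow0}\ \sup_{0<|y|\le1-\delta,\ |y'-y|\le b|y|}|y|^{1-1/d}\,\|\nabla^2\psi(y')-\nabla^2\psi(y)\|=0 .\tag{A.2}$$
Finally, $\gamma_u'(r)=\nabla^2\psi(ru)u$, so the continuity statement follows by dominated convergence. $\square$

### A.2 Proof of Theorem 4.3

The proof uses five lemmas. The first is a version of the Glivenko–Cantelli property (Hallin et al., 2021), proved here for arbitrary interpolations.

**Lemma A.1.** *Almost surely, $\psi_n-\psi_n(0)\to\psi-\psi(0)$ and $\partial\psi_n\to\mathbf Q_\pm$, uniformly on compact subsets of $\mathbb S_d$.*

*Proof.* Almost surely, the empirical measure $\mathrm P_n$ converges weakly to $\mathrm P$. Every limit point of $n^{-1}\sum_i\delta_{(Z_i,X_i)}$ then has marginals $\mathrm U_d$ and $\mathrm P$ and cyclically monotone support. By McCann (1995), it is the coupling induced by $\mathbf Q_\pm$. Hence every $(y,\mathbf Q_\pm(y))$ is a limit of pairs $(Z_i,X_i)$.

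Given a compact $E\subset\mathbb S_d$, choose finitely many such convergent pairs so that the convex hull of the $Z_i$ contains $E^t$, for a fixed $t>0$. For $y\in E$ and $x\in\partial\psi_n(y)$, monotonicity gives
$$t|x|\le\max_i\langle x,Z_i-y\rangle\le\max_i\langle X_i,Z_i-y\rangle=O(1),$$
with maxima over the chosen pairs. So the $\psi_n$ are locally equi-Lipschitz. Any limit of $\psi_n-\psi_n(0)$ has $\mathbf Q_\pm(y)$ as a subgradient at each $y$, and so equals $\psi-\psi(0)$. Now apply (C). $\square$

#### A.2.1 A deterministic regularity estimate

Call a measure $\mu$ *$\tau$-uniform in $B(z,r)$* if, for all compact $E\subset B(z,r)$,
$$\mu(E)\le(1+\tau)|E^{\tau r}|\quad\text{and}\quad|E|\le(1+\tau)\mu(E^{\tau r}).$$
Say that a closed convex function $v$ *couples* $\mu$ and $\nu$ if they are the marginals of a measure concentrated on the graph of $\partial v$.

**Lemma A.2.** *For $\xi,\beta\in(0,1)$ there is $\eta=\eta(d,\beta,\xi)>0$ with the following property. Let $v$ couple $\mu$ and $\nu$, with $0\in\partial v(0)$ and $|v(y)-|y|^2/2|\le\eta$ on $B_3$. Let $0<R\le1$, and suppose that $\mu$ and $\nu$ are $\eta\{r^\beta+(R/r)^\beta\}$-uniform in $B_{8r}$ for all $r\in[R,1]$. Then*
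$$|x-y|\le\xi\max(|y|,R)\qquad\text{for all }y\in B_1,\ x\in\partial v(y).$$

*Proof.* Constants here depend only on $d$ and $\beta$. Whenever $|v-|\cdot|^2/2|\le\eta\le1/4$ on $B_3$, testing the subgradient inequality at distance $2\sqrt\eta$ gives
$$|x-y|\le2\sqrt\eta\qquad(y\in B_2,\ x\in\partial v(y)).\tag{A.3}$$

*Step 1: comparison with a smooth solution.* In Steps 1 and 2, assume only that $v$ couples $\mu$ and $\nu$, that $|v-|\cdot|^2/2|\le\eta$ on $B_3$, and that both measures are $\tau$-uniform in $B_3$, with $\eta$ and $\tau$ small.

The set $\Omega=\{v<1/2\}$ satisfies $B_{3/4}\subset\Omega\subset B_{3/2}$ and $\partial v(\Omega)\subset B_3$. Let $w$ be the convex Alexandrov solution of $\det\nabla^2w=1$ in $\Omega$ with $w=0$ on $\partial\Omega$. We claim that
$$|v-\tfrac12-w|\le C\tau^{1/(3d)}\quad\text{on }\Omega.\tag{A.4}$$

Put $\sigma=\tau^{1/(2d)}$. Let $(w_1,w_2)$ be either of the pairs
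$$\big((1+\sigma)w,\ v-\tfrac12\big),\qquad\big(v-\tfrac12,\ (1-\sigma)w\big),$$
with subdifferentials taken relative to $\Omega$. For $t>0$, the set $E_t=\{y\in\Omega:w_1-w_2\ge t\}$ is compact.

By Alexandrov's estimate and convexity, the extension of $w$ by zero is Hölder continuous with exponent $1/d$ and a universal constant. The extension of $v-\frac12$ by zero is 3-Lipschitz. Hence, for some $\zeta=C\tau^{1/d}\ge9\tau$,
$$(E_t)^{3\tau}\subset E_{t-\zeta}\qquad(t>\zeta).\tag{A.5}$$

Next let $t>\zeta$, $y\in E_t$, $x\in\partial w_1(y)$ and $|x'-x|\le3\tau$. Any minimizer $y'$ of $w_2-\langle x',\cdot\rangle$ over $\overline\Omega$ satisfies
$$w_2(y')\le w_2(y)+\langle x',y'-y\rangle\le w_1(y)-t+\langle x,y'-y\rangle+9\tau\le w_1(y')-t+\zeta .$$
So all these minimizers lie in $E_{t-\zeta}$, and $x'\in\partial w_2(E_{t-\zeta})$. For the first pair, convexity shows in addition that they are the only points $y'\in\mathbb R^d$ with $x'\in\partial v(y')$.

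Let $t>2\zeta$. For the first pair we obtain
$$(1+\sigma)^d|E_t|=|\partial w_1(E_t)|\le(1+\tau)\,\nu\big((\partial w_1(E_t))^{3\tau}\big)\le(1+\tau)\mu(E_{t-\zeta})\le(1+\tau)^2|E_{t-2\zeta}| .$$
For the second pair,
$$|E_t|\le(1+\tau)\mu(E_{t-\zeta})\le(1+\tau)\nu(\partial v(E_{t-\zeta}))\le(1+\tau)^2|\partial w_2(E_{t-2\zeta})|=(1+\tau)^2(1-\sigma)^d|E_{t-2\zeta}| .$$
In both cases $|E_t|\le e^{-\sigma}|E_{t-2\zeta}|$.

If $T=\max(w_1-w_2)$ exceeds $\zeta$, then $E_{T-\zeta}$ contains a ball of radius $3\tau$, by (A.5). Iterating the last inequality therefore gives $T\le C\zeta\sigma^{-1}\log(1/\tau)$. Since $|w|\le C$, this proves (A.4).

*Step 2: improvement at one scale.* The comparison principle gives $|w+\frac12-|\cdot|^2/2|\le\eta$ in $\Omega$. By Pogorelov's estimate and higher interior regularity, $w$ is smooth and uniformly convex on $B_{2/3}$, with universal bounds. The difference $w+\frac12-|\cdot|^2/2$ thus solves a homogeneous uniformly elliptic linear equation with smooth coefficients. Its $C^3(B_{1/2})$ norm is consequently at most $C\eta$.

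Let $A=\nabla^2w(0)$, so that $\det A=1$ and $\|A-I\|\le C\eta$. Let $\ell$ be the tangent affine function of $w+\frac12$ at $0$. For a small universal $\theta\le1/12$, Taylor's formula and (A.4) give
$$\big|\theta^{-2}(v-\ell)(\theta A^{-1/2}y)-|y|^2/2\big|\le\eta/2+C\tau^{1/(3d)}\quad\text{on }B_3.\tag{A.6}$$

*Step 3: iteration.* Starting from $v_0=v$, repeated use of (A.6) produces functions
$$v_k(y)=\theta^{-2k}(v-\ell_k)(\theta^kL_ky),$$
with $\det L_k=1$ and $\ell_k$ affine of slope $p_k$. Put $\eta_k=\sup_{B_3}|v_k-|\cdot|^2/2|$. A point $(y,x)$ of the graph of $\partial v$ corresponds to the point $(\theta^{-k}L_k^{-1}y,\ \theta^{-k}L_k^\top(x-p_k))$ of the graph of $\partial v_k$.

Suppose that $\theta^k\ge R$, that $\|L_k^{\pm1}\|\le2$, and that $\eta_k$ is small enough for Steps 1 and 2. Applying (A.3) to the image of $(0,0)$ gives $|p_k|\le2\theta^k$. So, in both variables, $B_3$ corresponds to a subset of $B_{8\theta^k}$. The transformed measures, multiplied by $\theta^{-kd}$, are then $\tau_k$-uniform in $B_3$, where
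$$\tau_k=C\eta\{\theta^{k\beta}+(R/\theta^k)^\beta\}.$$
Hence $\eta_{k+1}\le\eta_k/2+C\tau_k^{1/(3d)}$ and $\|L_{k+1}-L_k\|\le C\eta_k$.

Now $\sum_{k:\,\theta^k\ge R}\tau_k^{1/(3d)}\le C\eta^{1/(3d)}$. For small $\eta$, induction therefore shows that the construction continues as long as $\theta^k\ge R$, with
$$\sum_{l\le k}\eta_l+\|L_k-I\|\le C\eta^{1/(3d)}.$$

Given $y\in B_1$ and $x\in\partial v(y)$, take the largest $k$ with $\theta^k\ge\max(|y|,R)$. Apply (A.3) to the images of $(y,x)$ and $(0,0)$ and subtract. This gives $|L_k^\top x-L_k^{-1}y|\le4\theta^k\sqrt{\eta_k}$, so $|x-y|\le C\eta^{1/(6d)}\max(|y|,R)$. $\square$

#### A.2.2 Irregularities of the sample

Put $a=n^{-1/d}$, so that $a\le\omega_n$ by (3.1). Let $\Gamma=\{ru:0\le r\le1-\delta,\ u\in\Theta\}$. In the rest of Section A.2, the constants $c,C$ depend only on $(d,\alpha,\lambda)$. How large $n$ must be may depend on $\mathrm P$ and on the sample path.

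By (2.1) and (A.1), $f\ge c_d\lambda^{-d}/2$ on some compact neighborhood $\mathcal N$ of $\mathbf Q_\pm(\Gamma)$. For $k\ge1$, a *$k$-cube* is a set $W=2^ka(z+[0,1)^d)$, with $z\in\mathbb Z^d$, that is contained in $\mathcal N$. It is *bad* if
$$|\mathrm P_n(W)-\mathrm P(W)|>2^{-k/2}\mathrm P(W).$$

**Lemma A.3.** *Almost surely, for all large $n$:*

*(i) no $k$-cube with $2^k>C\log n$ is bad;*

*(ii) for every $k$, if the centers of $N$ distinct bad $k$-cubes are the vertices of a polygonal path of length at most $3d\lambda$, then $N\le C(e^{-c2^k}/a+\log n)$.*

*Proof.* If $N$ given $k$-cubes are all bad, at least half of them deviate in the same direction. Apply Chernoff's inequality to the union of each possible such subfamily. Since $d\ge2$, the probability that all $N$ are bad is at most
$$2^{N+1}\exp(-c_0N2^{k(d-1)})\le2^{N+1}\exp(-c_0N2^k),$$
where $c_0=c_0(d,\lambda)>0$. For large $n$, there are at most $n^2$ cubes in all. Taking $N=1$, the Borel–Cantelli lemma gives (i).

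A path as in (ii) is determined by its first cube and by steps $z_i\in\mathbb Z^d$ with $\sum|z_i|\le3d\lambda/a$. For $0<t\le1$ we have $\sum_{z\in\mathbb Z^d}e^{-t|z|}\le Ct^{-d}$. The number of such paths is therefore at most $n^2e^{3d\lambda t/a}(Ct^{-d})^N$.

Choose $t=\exp(-c_02^k/(2d))$. For $k\ge k_0(d,\lambda)$, the probability that some path has $N$ distinct bad vertices is at most $n^2\exp(3d\lambda t/a-N)$. Sum over $N\ge3d\lambda t/a+4\log n$ and over the values of $k$ allowed by (i), and use Borel–Cantelli again. For $k<k_0$, the trivial bound $N\le1+3d\lambda/a$ suffices. $\square$

From now on, fix a sample path on which Lemmas A.1 and A.3 hold. Define
$$R_n(x)=\max\big(\{a\}\cup\{4^ka:\text{ some bad $k$-cube is at distance at most }4^ka\text{ from }x\}\big).$$
Then $R_n\le Ca\log^2n$. If $s\ge\max(R_n(x),4da)$ and $B(x,2s)\subset\mathcal N$, we claim that
$$\mathrm P_n/f(x)\ \text{ is }\ \{C(a/s)^{1/4}+C_fs^\alpha\}\text{-uniform in }B(x,s),\tag{A.7}$$
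where $C_f$ may depend on $f$ and $\mathcal N$.

Indeed, take the least $k$ with $4^ka>s$. The $k$-cubes meeting $B(x,s)$ cover it, are not bad, and have diameter at most $2\sqrt{das}\le s$. Also $2^{-k/2}\le(a/s)^{1/4}$. Comparing a set $E$ with the union of the cubes that meet it proves (A.7).

For the grid, the definition of $\omega_n$ gives the following. If $|y|\le1-\delta$ and $\omega_n\le s\le\delta|y|/4$, then
$$\mathrm G_n/g(y)\ \text{ is }\ C(\omega_n/s+s/|y|)\text{-uniform in }B(y,s).\tag{A.8}$$

#### A.2.3 The empirical quantile function near the median

**Lemma A.4.** *For each $\eta'>0$ there is $K<\infty$ such that the following holds for all large $n$. For every $\rho\in[K\omega_n,1-\delta]$ there is a vector $p$ with*
$$|x-\mathbf Q_\pm(y)-p|\le\eta'\rho^{1/d}\qquad\text{whenever }|y|\le(1+\delta)\rho,\ x\in\partial\psi_n(y).$$

*Proof.* For $\rho$ bounded away from zero, this follows from Lemma A.1. For small $\rho$, put
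$$\Phi(v,\rho)=\rho^{-q}\min_{\ell\text{ affine}}\ \sup_{B_\rho}|v-\psi_*-\ell| ,$$
which is continuous in $\rho$. Fix a small $\eta>0$. By (W2), there is $\rho_0<1$ such that $\Phi(\psi,\rho)\le\eta/2$ for $\rho\le\rho_0$. By (C), it suffices to find $K$ such that $\Phi(\psi_n,\rho)<\eta$ for $K\omega_n\le\rho\le\rho_0$ and all large $n$; one then uses both bounds at radius $3\rho$.

Suppose that no such $K$ exists. Along a subsequence, the largest $\rho_n\le\rho_0$ with $\Phi(\psi_n,\rho_n)\ge\eta$ then satisfies $\rho_n/\omega_n\to\infty$. Lemma A.1 forces $\rho_n\to0$, so $\Phi(\psi_n,\rho_n)=\eta$. Let $\ell_n$, with slope $p_n$, attain the minimum at radius $\rho_n$, and put
$$v_n(y)=\rho_n^{-q}(\psi_n-\ell_n)(\rho_ny).$$
Then $\Phi(v_n,1)=\eta$, and $\Phi(v_n,R)\le\eta$ for $1\le R\le\rho_0/\rho_n$.

The minimizing affine functions at radii $2^i$ and $2^{i+1}$ differ by at most $C\eta2^{iq}$ on $B_{2^i}$. Hence they differ by at most $C\eta2^{i/d}R$ on $B_R$, for $R\ge2^i$. Summing over $i$ gives $|v_n-\psi_*|\le C\eta R^q$ on $B_R$, for each fixed $R\ge1$ and large $n$.

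A further subsequence of $v_n$ therefore converges locally uniformly to a finite convex function $v$ with $\Phi(v,1)=\eta$. As $\eta$ is small, $v(y)\asymp|y|^q$ at infinity. The sets $\partial v_n(0)$ are bounded, so $p_n\to x_*$ by Lemma A.1.

The measures
$$\pi_n=(n\rho_n)^{-1}\sum_i\delta_{(Z_i/\rho_n,\ (X_i-p_n)/\rho_n^{1/d})}$$
are concentrated on the graphs of $\partial v_n$. Their first marginals converge vaguely to $g(y)\,dy$, since $\omega_n/\rho_n\to0$. Their second marginals converge vaguely to $f(x_*)\,dx$ by (A.7), since $\rho_n^{1/d}\ge a^{1/d}\gg a\log^2n$.

Because $v$ is finite and superlinear, a bound on either coordinate of a point of these graphs bounds the other, uniformly for large $n$. Any vague limit point of $\pi_n$ thus has exactly these two marginals, and it is concentrated on the graph of $\partial v$. Almost every $x$ belongs to $\partial v(y)$ for only one $y$, so $f(x_*)|\partial v(E)|=\int_Eg$ for all Borel $E$. By (W3), $\Phi(v,1)=0$, a contradiction. $\square$

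#### A.2.4 Increments of the error

**Lemma A.5.** *For each $\xi\in(0,1)$ there are $\Lambda=\Lambda(d,\alpha,\lambda,\xi)\ge1$ and $K<\infty$ such that the following holds for all large $n$. If $y\in\Gamma$, $|y|\ge K\omega_n$ and $|y'|\le|y|$, then*
$$|D_n(y')-D_n(y)|\le\xi\Big\{|y|^{1/d-1}\big(|y'-y|+\Lambda\omega_n\big)+R_n(\overline{\mathbf Q}_n(y))\Big\}.\tag{A.9}$$

*Proof.* It suffices to prove (A.9) with $C\xi$ in place of $\xi$. Let $\beta=\min(\alpha,1/4)$ and take $\eta\le\xi$ from Lemma A.2. We choose, in this order, a large $\Lambda$, a small $b$, a small $\eta'$, and a constant $K\ge\Lambda/b$ for which Lemma A.4 holds.

Put $\rho=|y|$ and $x=\overline{\mathbf Q}_n(y)$, and define
$$A=\big(f(\mathbf Q_\pm(y))/f(x)\big)^{1/d}\rho^{1-1/d}\,\nabla^2\psi(y).$$
The first factor tends to one uniformly, by Lemma A.1. So the eigenvalues of $A$ lie in $[1/(2\lambda),2\lambda]$ for large $n$. Change variables by
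$$y''=y+b\rho A^{-1/2}\tilde y,\qquad x''=x+b\rho^{1/d}A^{1/2}\tilde x,$$
and set
$$v(\tilde y)=b^{-2}\rho^{-q}\{\psi_n(y'')-\psi_n(y)-\langle x,y''-y\rangle\}.$$
Then $\tilde x\in\partial v(\tilde y)$ if and only if $x''\in\partial\psi_n(y'')$. Also $v(0)=0$ and $0\in\partial v(0)$.

By (A.1), the numbers $g(y)(b\rho)^d\det A^{-1/2}$ and $f(x)b^d\rho\det A^{1/2}$ are equal. Let $\mu$ and $\nu$ be the images of $\mathrm G_n$ and $\mathrm P_n$ in the new variables, divided by this common value. Then $v$ couples $\mu$ and $\nu$. Put
$$R=b^{-1}\max\{\Lambda\omega_n/\rho,\ R_n(x)/\rho^{1/d}\}.$$
For large $n$ we have $R\le1$, because $K\ge\Lambda/b$ and $R_n(x)/\rho^{1/d}\le Ca^{1-1/d}\log^2n$.

Let $r\in[R,1]$. Apply (A.8) with $s=Cb\rho r$ and (A.7) with $s=Cb\rho^{1/d}r$; their conditions hold if $\Lambda\ge4d$ and $b$ is small. Note that
$$\frac{a}{b\rho^{1/d}r}\le\frac{\omega_n}{b\rho r}\le\frac{R}{\Lambda r}.$$
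So both $\mu$ and $\nu$ are $\{C\Lambda^{-1/4}(R/r)^{1/4}+C_f'(br)^\alpha\}$-uniform in $B_{8r}$, where $C_f'$ may depend on $f$. Choose $\Lambda$ with $C\Lambda^{-1/4}\le\eta$, and then $b$ with $C_f'b^\alpha\le\eta$.

Let $c>0$ be small. By (A.2), after decreasing $b$ we have, for large $n$ and $|\tilde y|\le3$,
$$|\mathbf Q_\pm(y'')-\mathbf Q_\pm(y)-\rho^{1/d-1}A(y''-y)|\le c\eta\,\rho^{1/d-1}|y''-y| .\tag{A.10}$$
Take $\eta'=cb\eta$. Lemma A.4 and (A.10) give $|\tilde x-\tilde y|\le\eta/3$ for $\tilde y\in B_3$ and $\tilde x\in\partial v(\tilde y)$. Integrating from the origin yields $|v-|\cdot|^2/2|\le\eta$ on $B_3$. All hypotheses of Lemma A.2 now hold.

If $y'$ corresponds to a point $\tilde y\in B_1$, that lemma gives
$$|\overline{\mathbf Q}_n(y')-x-\rho^{1/d-1}A(y'-y)|\le C\xi\big\{\rho^{1/d-1}|y'-y|+b\rho^{1/d}R\big\}.$$
Together with (A.10), this is the required bound. Otherwise $|y'-y|\ge b\rho/\sqrt{2\lambda}$, and Lemma A.4 gives directly
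$$|D_n(y')-D_n(y)|\le2\eta'\rho^{1/d}\le C\xi\rho^{1/d-1}|y'-y| .\qquad\square$$

*Proof of Theorem 4.3.* Apply Lemma A.5 with $\xi\le1/(6\lambda)$. Fix $u\in\Theta$ and $h>0$, and put
$$t_j=jh,\qquad x_j=\overline{\mathbf Q}_n(t_ju),\qquad J=\{j:K\omega_n\le t_j\le1-\delta\}.$$
For $i<j$ with $t_j\le1-\delta$, let $w_{ij}=\int_{t_i}^{t_j}t^{1/d-1}dt$. Then
$$w_{ij}\ge t_j^{1/d-1}(t_j-t_i)\ge t_j-t_i,\qquad\lambda^{-1}w_{ij}\le|\gamma_u(t_j)-\gamma_u(t_i)|\le\lambda w_{ij}.\tag{A.11}$$
The last two bounds follow from (2.1), the lower one by taking the scalar product with $u$. Over non-overlapping intervals, the $w_{ij}$ sum to at most $d$.

At most $K\omega_n/h$ indices $j\ge1$ have $t_j<K\omega_n$. For large $n$, Lemma A.1 gives $2K\sup_\Gamma|D_n|\le1$, so these indices contribute at most $\omega_n/h$ to $V_n$. For the others, use (A.9) with $y=t_ju$. This gives
$$V_n(u,h)\le\frac{\omega_n}h+2\xi\Big\{d\Big(1+\frac{\Lambda\omega_n}h\Big)+\sum_{j\in J}R_n(x_j)\Big\}.\tag{A.12}$$

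It remains to bound the last sum. The terms equal to $a$ contribute at most $\omega_n/h$. For $k\ge1$, let
$$J_k=\{j\in J:R_n(x_j)=4^ka\},\qquad l_k=\Lambda\omega_n+8\lambda(1+\sqrt d)\,4^ka .$$
Choose a maximal subset $J_k'\subset J_k$ whose points $t_j$ are at mutual distances at least $l_k$. Then $\#J_k\le(1+2l_k/h)\,\#J_k'$.

For $i<j$ in $J_k'$, (A.9) and (A.11) give $|D_n(t_ju)-D_n(t_iu)|\le3\xi w_{ij}\le w_{ij}/(2\lambda)$. Consequently
$$4(1+\sqrt d)\,4^ka\le\frac{w_{ij}}{2\lambda}\le|x_j-x_i|\le2\lambda w_{ij}.$$
Each $x_j$ with $j\in J_k'$ lies within $(1+\sqrt d)4^ka$ of the center of a bad $k$-cube. These cubes are therefore distinct, and the path through their centers has length at most $3d\lambda$. Lemma A.3(ii) bounds $\#J_k'$.

Since $l_k\le C\Lambda4^k\omega_n$ and $a\log^5n\to0$, we conclude that
$$\sum_{k\ge1}4^ka\,\#J_k\le C\sum_{k:\,2^k\le C\log n}16^k\big(e^{-c2^k}+a\log n\big)\Big(1+\frac{\Lambda\omega_n}h\Big)\le C\Big(1+\frac{\Lambda\omega_n}h\Big).$$
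Inserting this in (A.12) gives $V_n(u,h)\le C\xi+C\Lambda\omega_n/h$, simultaneously for all $u\in\Theta$ and $h>0$. Choose $\xi$ with $C\xi\le\eta$. $\square$

### A.3 Proof of Theorem 4.1

*Statement (i).* For a finite sequence of vectors, put $\|v\|_1=\sum_j|v_j|$. Let $\Delta$ be the first-difference matrix on the indices $j_0,\dots,j_1$, and set
$$S=(I+\kappa_n\Delta^\top\Delta)^{-1},\qquad T=(I+\kappa_n\Delta\Delta^\top)^{-1}.$$
The regularized vertices are $z=Sx$, where $x_j=\overline{\mathbf Q}_n(r_ju)$, and $\Delta S=T\Delta$. Both $S$ and $T$ invert symmetric matrices with nonpositive off-diagonal entries and row sums at least one. They therefore have nonnegative entries and are contractions for $\|\cdot\|_1$.

Let $k=\lfloor\sqrt{1+\kappa_n}\rfloor$. Extend a sequence $v$ periodically by reflection, repeating its end values. Summing the norms in the identity
$$k(v_{l+1}-v_l)=v_{l+k}-v_l-\sum_{i=1}^{k-1}(k-i)(v_{l+i+1}-2v_{l+i}+v_{l+i-1})$$
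over one period gives
$$\|\Delta v\|_1\le\frac2k\|v\|_1+\frac{k-1}2\|\Delta^\top\Delta v\|_1.$$
Since $k(k-1)\le\kappa_n$ and $\kappa_n\Delta^\top\Delta S=I-S$, it follows that
$$\|\Delta Sv\|_1\le(3/k)\|v\|_1.\tag{A.13}$$

Put $h=k/(m_R+1)$, so that $h\asymp h_n$. Apply Theorem 4.3 with $\Theta=\mathcal S_{d-1}$, with $\delta/2$ in place of $\delta$, and with a sequence of values of $\eta$ tending to zero. It shows that $V_n^*=\sup_uV_n(u,h)\to0$ almost surely.

Let $e_j=D_n(r_ju)$ and $\bar e_j=D_n(h\lceil j/k\rceil u)$. Then $\|\Delta\bar e\|_1\le V_n^*$ and $\|e-\bar e\|_1\le kV_n^*$. By (A.13),
$$\|\Delta Se\|_1\le\|T\Delta\bar e\|_1+\|\Delta S(e-\bar e)\|_1\le4V_n^* .$$

Now let $x_j^0=\gamma_u(r_j)$, so that $\Delta z=T\Delta x^0+\Delta Se$. Take an $\mathbb R^d$-valued $C^2$ function $\phi$ with compact support in $(\varepsilon,1-\delta)$, and put $\hat\phi_j=\int_{r_{j-1}}^{r_j}\phi$. Uniformly in $u$,
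$$\|\Delta x^0-\hat\phi\|_1\le\|\gamma_u'-\phi\|_{L^1(\varepsilon,1-\delta)}+o(1),\qquad\|T\hat\phi-\hat\phi\|_1\le\kappa_n\|\Delta\Delta^\top\hat\phi\|_1=O(h_n^2).$$
The step function with values $(m_R+1)\hat\phi_j$ tends to $\phi$ in $L^1$. Therefore
$$\|\gamma_{n,u}'-\phi\|_{L^1(0,1)}\le\|\gamma_u'-\phi\|_{L^1(\varepsilon,1-\delta)}+o(1).$$
By Proposition 2.1, finitely many functions $\phi$ approximate all the $\gamma_u'$ to any given accuracy. Hence
$$\sup_u\big\|\gamma_{n,u}'-\gamma_u'\mathbf 1_{[\varepsilon,1-\delta]}\big\|_{L^1(0,1)}\to0 .\tag{A.14}$$

The matrix $S$ preserves averages, so the average of $z_j-x_j^0$ tends to zero uniformly in $u$, by Lemma A.1. With (A.14), this gives convergence in $W^{1,1}$.

The inner sum in $M_n(u)$ equals $\int_0^{r_j}|\gamma_{n,u}'|$. By (A.14), $M_n(u)$ is therefore, up to a uniform $o(1)$, a Riemann sum for $M(u)$. The integrands are bounded and equicontinuous by (2.1), so $M_n\to M$ uniformly.

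*Statement (ii).* Suppose that $U_k^{(n)}\to u_k$ for all $k$, along a subsequence. The scalar products of distinct $U_k^{(n)}$ lie in $\{0,-1\}$, so they are eventually constant. In particular, $u_k\in\mathcal F(u_1,\dots,u_{k-1})$.

Every $v\in\mathcal F(u_1,\dots,u_{k-1})$ is a limit of feasible empirical directions. If $v=-u_i$, take $-U_i^{(n)}$. Otherwise, project $v$ onto the orthogonal complement of $U_1^{(n)},\dots,U_{k-1}^{(n)}$ and normalize. Thus $v$ is also a limit of candidates $v_n$, and (i) gives
$$M(u_k)=\lim M_n(U_k^{(n)})\ge\lim M_n(v_n)=M(v).$$

*Statement (iii).* The convergence of the curves follows from Lemma A.1, statement (i), and Proposition 2.1.

Let $\varepsilon=0$. For vectors $p$ and $p'\ne0$, we have $\big|p/|p|-p'/|p'|\big|\le2|p-p'|/|p'|$. Also $|\gamma_v'(t)|\le\lambda^2|\gamma_u'(t)|$ by (2.1). Hence, on $\mathcal S_{d-1}\times B_{1-\delta}$,
$$|\Pi_n-\Pi|\le(1+2\lambda^2)\sup_u\|\gamma_{n,u}'-\gamma_u'\|_{L^1(0,1-\delta)}\to0 .$$
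The function $\Pi$ is continuous on that compact set, by dominated convergence. Finally, Lemma A.1 and the continuity of $\mathbf F_\pm$ give $\max_{i:\,|Z_i|\le1-\delta}|\mathbf F_\pm(X_i)-Z_i|\to0$. Uniform continuity of $\Pi$ on $\mathcal S_{d-1}\times B_{1-\delta/2}$ completes the proof. $\square$

### A.4 Proof of Proposition 4.1

The points $Y_i=\mathbf F_\pm(X_i)$ are i.i.d. with distribution $\mathrm U_d$, and $s_n\ge\max_i|Y_i-Z_i|$. Fix $\eta>0$ and put $b=\eta/m_R$. For large $n$, the event $s_n\le b$ has probability greater than $1/2$. Constants below depend only on $d$.

Let $E$ consist of $k\ge1$ gridpoints, counted with multiplicity. On that event, $E^b$ contains at least $k$ of the $Y_i$. A binomial distribution with mean $np$ has a median at most $\lceil np\rceil$ (Kaas and Buhrman, 1980). Hence
$$\mathrm U_d(E^b)>(k-1)/n.$$
Taking $k=n$ shows that $n$ balls of radius $b$ cover $\mathbb S_d$ up to a set of Lebesgue measure $O(1/n)$. So $b\ge cn^{-1/d}$.

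Choose $t=Cn^{-1/d}$ so that every open ball of radius $t$ centered in $\mathbb S_d$ has $\mathrm U_d$-mass at least $1/n$. Either $E^{b+2t}$ covers $\mathbb S_d$, or some point of $\mathbb S_d$ is at distance exactly $b+t$ from $E$. In the second case, the open ball of radius $t$ about that point lies in $E^{b+2t}\setminus E^b$. In both cases $\mathrm U_d(E^{b+2t})\ge k/n$.

Strassen's (1965) theorem now gives $\omega_n\le b+2t\le Cb$. As $\eta$ is arbitrary, $m_R\omega_n\to0$.

It also follows that, with probability tending to one, every point of $\mathbb S_d$ is within $Cb$ of some $Y_i$. On the other hand, the annulus $\{1/4\le|y|\le3/4\}$ contains at least $cn/\log n$ disjoint balls of radius $c(\log n/n)^{1/d}$, each of mass at most $(\log n)/(2n)$. The expected number of these balls that contain no $Y_i$ tends to infinity, and the corresponding indicators are negatively correlated. By Chebyshev's inequality, one of the balls is empty with probability tending to one. Thus $\eta/m_R\ge c(\log n/n)^{1/d}$ for large $n$, which is the second claim. $\square$

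### A.5 Proof of Theorem 4.2

Work along the given subsequence. Since $m_R\le n_R=O(n^{1/d})$, the hypothesis implies that $m_R\asymp n^{1/d}$ and that $\kappa_n$ is bounded. We construct distributions indexed by $s\in(0,1)$. The constants $c,C$ may depend on the design and the trimming levels, but not on $s$.

*Step 1: a unique first direction.* Let $G(|y|)$ be the potential of the standard Gaussian distribution; $G''>0$ on $(0,1)$. Take a nonzero smooth $\chi\ge0$ with compact support in $(\varepsilon,1-\delta)$, and put
$$\Psi(y)=G(|y|)-b\,\chi(|y|)\,y_1/|y| .$$
For small $b>0$, its Hessian is positive definite away from the origin. Its sign curves satisfy
$$|\gamma_u'(r)|^2=(G''-b\chi''u_1)^2+b^2\{(\chi/r)'\}^2(1-u_1^2).$$
The corresponding criterion therefore depends on $u_1$ alone. After an integration by parts, its derivative in $u_1$ equals $2b\int G''\chi+O(b^2)$, uniformly on $[-1,1]$. Fix $b$ so that this is positive. The unique maximizer is then the first basis vector $\mathbf e_1$.

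*Step 2: a thin region of low density.* Fix $\varepsilon<r'<r''<1-\delta$, and let $\Sigma=\{-r\mathbf e_1:r'\le r\le r''\}$. Take a smooth $\chi_1\ge0$, equal to one near $\Sigma$, with compact support in $\{y\in\mathbb S_d:y_1<0\}$. Put
$$\psi(y)=\Psi(y)+b'\chi_1(y)\,(y_2^2+s^2)^{1/2}.$$
On the support of $\chi_1$, uniformly in $s$,
$$\nabla^2\psi=\nabla^2\Psi+b'\chi_1\frac{s^2}{(y_2^2+s^2)^{3/2}}\,\mathbf e_2\mathbf e_2^\top+O(b').\tag{A.15}$$
Since $s^2|y_2|\le(y_2^2+s^2)^{3/2}$, the velocities $\nabla^2\psi(ru)u$ differ from those of $\Psi$ by $O(b')$. They are unchanged on $\Theta=\{u:u_1\ge0\}$. We can thus fix $b'>0$, independently of $s$, so that $\nabla^2\psi$ is positive definite away from the origin and $\mathbf e_1$ is still the unique maximizer of $M$.

The map $\nabla\psi$ is a bijection from $\mathbb S_d$ onto $\mathbb R^d$ and a smooth diffeomorphism away from the origin. It agrees with the Gaussian quantile function near the origin and near the sphere. So $\mathrm P=\nabla\psi\#\mathrm U_d$ has a smooth positive density $f$, Gaussian outside a compact set. By (A.15), for $b'$ small, $\det\nabla^2\psi\ge c/s$ on $\Sigma$. Hence $f\le Cs$ on an open neighborhood $O$ of $\mathbf Q_\pm(\Sigma)$.

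*Step 3: an upper bound on the correct hemisphere.* Along the directions in $\Theta$, (2.1) holds for $|y|\le1-\delta/2$ with $\lambda$ independent of $s$. Apply Theorem 4.3 with $\delta/2$ in place of $\delta$, and with $\alpha=1/2$, $\eta=1$ and $h=1/(m_R+1)$. The unregularized polygons in these directions have length at most
$$d\lambda+1+C(m_R+1)\omega_n\le C.$$
Regularization does not increase total length, since $T$ is a contraction. Almost surely, therefore,
$$\limsup_n\ \sup_{u\in\Theta}M_n(u)\le C.\tag{A.16}$$

*Step 4: a lower bound near $-\mathbf e_1$.* Choose grid directions $u^{(n)}\to-\mathbf e_1$. The points $r_ju^{(n)}$ are gridpoints, because $m_R+1$ divides $n_R+1$. There are $N+1$ of them with $r_j\in[r',r'']$, where $N\ge cn^{1/d}$. Their images under $\overline{\mathbf Q}_n$ are distinct observations. By Lemma A.1, these lie in $O$ for large $n$.

We now use a standard first-moment bound. For $t>0$ and every $x'$,
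$$\int_Oe^{-t|x-x'|}f(x)\,dx\le Cs\,t^{-d}.$$
So the probability that some path through $N+1$ distinct observations in $O$ has length at most $L$ is bounded by $ne^{tL}(Cns\,t^{-d})^N$. Choose $t=(eCns)^{1/d}$ and $L=N/(2t)$, so that $L\ge cs^{-1/d}$. The bound becomes $ne^{-N/2}$, which is summable. Almost surely, the unregularized polygon in direction $u^{(n)}$ thus eventually has length at least $cs^{-1/d}$ over $[r',r'']$.

We have $\Delta x=(I+\kappa_n\Delta\Delta^\top)\Delta z$. This matrix is tridiagonal, with absolute column sums at most $1+4\kappa_n\le C$. So the regularized polygon has length at least $cs^{-1/d}$ up to radius $r''+1/(m_R+1)$. Since $r''<1-\delta$,
$$\liminf_nM_n(u^{(n)})\ge cs^{-2/d}\quad\text{a.s.}$$
For small $s$, this exceeds the bound in (A.16). As $u^{(n)}$ is a candidate, $U_1^{(n)}\notin\Theta$ for all large $n$ in the subsequence. $\square$
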